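# One-Sweep Capacity of Dense Associative Memory: Designed Patterns and Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent finite-size analysis of Dense Associative Memory (DAM) shows that any pattern set obeying a componentwise interference bound is retrieved from $\rho N$ adversarial errors in a single sweep. We ask how many patterns can be retrieved in one sweep when the patterns may be chosen freely, and how much of that capacity the interference bound captures.

For interaction order $n\ge3$, the interference bound admits at most $O(N^{n-2})$ patterns, and random patterns attain this order. One-sweep retrieval itself goes much further: for small $\rho$, the unmodified Hebbian energy retrieves $\exp(\Omega(\rho^{-1}\log^{n-2}N))$ designed patterns. Conversely, no network of order $n$, whatever its weights, retrieves more than $\exp(O_\rho(N^{1-1/(n-2)}\log N))$ patterns in one sweep. One-sweep capacity is therefore polynomial at order three, superpolynomial from order four, and subexponential at every fixed order. Its exact growth for $n\ge4$ remains open.

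## 1 Introduction

A DAM of order $n$ [12] assigns to distinct patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ the energy

$$E(x)=-\frac1{N^{n-1}}\sum_{\mu=1}^p\Big(\sum_{i=1}^N\xi_i^\mu x_i\Big)^n. \tag{1}$$

For random patterns its capacity is $N^{n-1}$ up to logarithmic factors.

Gaikwad [7] replaces randomness by deterministic conditions on the pattern set. The central condition asks that, throughout a Hamming ball of linear radius around the target, the other patterns contribute less to each local field than the target does. One sweep then removes every error [7, Appendix A.5], so the memory survives an adversary who corrupts $\rho N$ fresh bits before each sweep.

Since this guarantee applies to arbitrary pattern sets, it raises an extremal question. *How large can a pattern set be if one sweep must undo every corruption of $\rho N$ bits?*

We show that keeping the interference small limits the capacity to $\Theta(N^{n-2})$. For suitable patterns, however, the interference is large and always favors the target, and the capacity exceeds $N^{n-1}$ at every order $n\ge3$. Our main technical result limits this effect for all pattern sets and all learning rules. Full proofs are in Appendix A.

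## 2 Related Work

Higher-order memories with random patterns are analyzed in [17, 12, 6, 15]. Komlós and Paturi [11] proved worst-case basins for the pairwise model under repeated updates. Hillar and Tran [8] and Chaudhuri and Fiete [5] obtain very large families of robust memories using designed weights and iterated dynamics.

Polynomial energies for linear codes go back at least to Bruck and Blaum [4]. The work closest to our construction is that of Lucas and Krotov [14]. They use the fact that Hebbian averaging over a linear code leaves only its short parity checks, and they study expander codes under iterated descent. We apply the same fact to Reed–Muller codes, whose local correctability is classical [21]. Our additional step is a randomized binary encoding that has no checks of size below $n$, since (1) would amplify such checks.

Our upper bound is closest to the bounds for locally decodable codes of Katz and Trevisan [9] and Kerenidis and de Wolf [10]. We borrow the removal of influential coordinates from the former, and the encoding of codewords as low-entropy quantum states from the latter. Our use of Grothendieck's inequality follows Aaronson et al. [1], who related bounded quadratic polynomials to one-query quantum algorithms. The decoders in [9, 10] make few queries and have a prescribed advantage. A neuron reads all $N$ inputs and has no prescribed margin, so those bounds do not apply directly.

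## 3 Problem Formulation

### 3.1 Model and Updates

Fix $n\ge3$ and write $d=n-1$. An **order-$n$ network** is any family of real polynomials $\phi_1,\dots,\phi_N$ of degree at most $d$ on $\{\pm1\}^N$. Neuron $i$ updates by $x_i\leftarrow\operatorname{sign}\phi_i(x)$ and keeps its value at a tie. A **sweep** updates each neuron once, in uniformly random order.

The DAM is the network of best responses to (1). Its fields are

$$\phi_i(x)=\frac{E(-1,x_{-i})-E(+1,x_{-i})}{2n}=\sum_{\mu}\xi_i^\mu\,\omega\big(u_i^\mu(x)\big), \tag{2}$$

where

$$u_i^\mu(x)=\frac1N\sum_{j\ne i}\xi_j^\mu x_j,\qquad \omega(u)=\frac N2\int_{u-1/N}^{u+1/N}v^{d}\,\mathrm{d}v .$$

Let $B(\xi,r)$ be the Hamming ball of radius $r$. A network **$(\rho,\varepsilon)$-retrieves** a set $\mathcal C$ if, for every $\xi\in\mathcal C$ and $x\in B(\xi,\rho N)$, one sweep from $x$ ends at $\xi$ with probability at least $1-\varepsilon$. A sufficient condition, with $\varepsilon=0$, is

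$$\xi_i\phi_i(x)>0\qquad\text{for all }\xi\in\mathcal C,\ x\in B(\xi,\rho N),\ i\in[N]. \tag{3}$$

Condition (3) also gives retrieval in one synchronous step.

### 3.2 Pattern Interference

Write $m^\nu(x)=\langle\xi^\nu,x\rangle/N$, and fix $\gamma\in(0,1)$ and $\Lambda<\gamma^{d}$.

**Assumption 1 (Componentwise Interference).** For every target $\nu$, every $i$ and every $x$ with $m^\nu(x)\ge\gamma$,

$$\Big|\sum_{\mu\ne\nu}\xi_i^\mu\,\omega\big(u_i^\mu(x)\big)\Big|\le\Lambda .$$

For large $N$ this implies (3) with $\rho=(1-\gamma)/2$. It is the condition of [7, Appendix A.2], written for the exact field (2). The version printed there has $m^\mu(x)^d$ in place of $\omega(u_i^\mu(x))$, and our upper bound covers both.

## 4 Main Results

**Theorem 2 (Capacity under Bounded Interference).** Every pattern set satisfying Assumption 1 has

$$p\le K(n,\gamma)\,N^{n-2}.$$

Conversely, there is $c_n>0$ such that, for $\Lambda=1/2$ and $\gamma$ close enough to $1$, a set of $\lfloor c_nN^{n-2}\rfloor$ independent uniform patterns satisfies Assumption 1 with probability $1-e^{-\Omega(N)}$.

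**Theorem 3 (Hebbian Storage of Designed Patterns).** There are $c_n,\rho_n>0$ such that, for every $0<\rho\le\rho_n$ and all $N\ge N_0(n,\rho)$, some set of $p$ distinct patterns with

$$\log p\ \ge\ c_n\,\rho^{-1}(\log N)^{n-2}$$

satisfies (3) under the energy (1).

**Theorem 4 (Universal Capacity Bound).** There are $K_n,\varepsilon_n>0$ such that the following holds for all $N\ge2$ and $0<\rho<1/2$. If an order-$n$ network $(\rho,\varepsilon)$-retrieves $p$ patterns with $\varepsilon\le\varepsilon_n\rho^{2(n-1)}$, then

$$\log p\ \le\ K_n\,\rho^{-2n/(n-2)}\,N^{1-1/(n-2)}\log N .$$

For the cubic DAM and small fixed $\rho$, the optimal one-sweep capacity thus lies between $N^{c/\rho}$ and $N^{K/\rho^6}$. It is polynomial, with an exponent that diverges as $\rho\to0$. For $n\ge4$ it exceeds every polynomial.

## 5 Analytical Framework

Theorem 4 rests on three lemmas. We identify a function on the cube with its multilinear extension, and write $\|f\|$ for its maximum absolute value and $\partial_A=\prod_{j\in A}\partial_j$. Shannon entropy is $H$, binary entropy is $h$, and logarithms are natural.

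### 5.1 Margin Analysis

Retrieval constrains only the signs of the fields. Near a pattern, a field may be tiny compared with its maximum. The first lemma removes this difficulty without raising the degree.

**Lemma 5 (Robustness Gives a Margin).** Let $\rho N\ge4d$ and $\kappa=\frac1{3(d+1)}\big(\frac\rho{4d}\big)^d$. Suppose an order-$n$ network $(\rho,\varepsilon)$-retrieves $\mathcal C$ with $\varepsilon\le(\kappa/(2d))^2$. Then for each $i$ there is $g_i$ of degree at most $d$, with $\|g_i\|\le1$, such that

$$\xi_ig_i(x)\ge\kappa\qquad\text{for all }\xi\in\mathcal C,\ x\in B(\xi,\rho N/2).$$

The polynomial $g_i$ is obtained by moving the input a short random distance toward a maximizer of $|\phi_i|$.

### 5.2 Variance Analysis

Every large subset of the cube supports a high-entropy distribution under which derivatives control the variance of a polynomial. Only derivatives up to half the degree are needed.

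**Lemma 6 (Half-Degree Poincaré Inequality).** For every nonempty $\mathcal C\subseteq\{\pm1\}^N$ and $0<q<1/2$, there is a random element $X$ of $\mathcal C$ with $H(X)\ge\log|\mathcal C|-2Nh(q)$ such that, for every integer $a\ge1$ and every multilinear $P$ of degree at most $2a$,

$$\operatorname{Var}P(X)\le2\sum_{1\le|A|\le a}q^{-|A|}\,\mathbb E\big[(\partial_AP(X))^2\big].$$

### 5.3 Influence Analysis

For a finitely supported random vector $Z$ in $[-1,1]^N$, define $b_j(f,Z)\ge0$ by

$$b_j(f,Z)^2=\sum_{A\ni j}\big(\mathbb E\,\partial_Af(Z)\big)^2+\sum_{A\ni j,\ |A|=d-1}\mathbb E\big[(\partial_Af(Z))^2\big].$$

**Lemma 7 (Summable Influences).** There is $K_0=K_0(d)$ such that $\sum_jb_j(f,Z)\le K_0\|f\|$ for every multilinear $f$ of degree at most $d$ and every such $Z$.

The lemmas combine as follows. If $\mathcal C$ is large, some bit $X_i$ has constant variance, and then so does its decoder $g_i(X)$. Damping the most influential coordinates preserves the margin, but leaves a variance of only $O(q^{1-d}/N)$. This is a contradiction when $q\gg N^{-1/(d-1)}$.

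## 6 Coding-Theoretic Interpretation

Write $x^A=\prod_{j\in A}x_j$. A *linear code* is a subgroup of $\{\pm1\}^N$ under the coordinatewise product $\circ$. A *repair set* for $i$ is a set $A$ with $|A|\le d$ and $\xi^A=\xi_i$ for all codewords $\xi$.

**Proposition 8 (Linear Pattern Sets).** Let $\mathcal C$ be a linear code with no constant coordinate. If some order-$n$ network satisfies (3), then each $i$ has more than $\rho N/d$ disjoint repair sets. If each $i$ has more than $2\rho N$ disjoint repair sets, then some order-$n$ network satisfies (3).

*Proof.* The polynomial $y\mapsto\mathbb E_{\xi\in\mathcal C}\,\xi_i\phi_i(\xi\circ y)$ is positive on $B(\mathbf 1,\rho N)$. Its monomials are indexed by repair sets, all of which are nonempty. Suppose a maximal disjoint family of repair sets has at most $\rho N/d$ members. Its union $J$ has at most $\rho N$ elements and meets every repair set. Averaging over $y_J$, with the other coordinates equal to $1$, gives zero, a contradiction.

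For the converse, take $\phi_i(x)=\sum_Ax^A$, summed over the disjoint repair sets. ∎

For linear codes, (3) is therefore equivalent to local correction with $n-1$ queries, up to constants in the radius. Binary linear three-query locally correctable codes with constant error fraction have dimension $O(\log^2N\log\log N)$ [2]. Hence at $n=4$, Theorem 3 is optimal among linear codes up to a factor $\log\log N$ in $\log p$. For larger $n$, the best bound we know for linear codes is $\log p=\widetilde O(N^{1-2/(n-2)})$ [13].

The equivalence fails for nonlinear sets. For the random patterns of Theorem 2, all correlations of bounded order are $o(1)$ with high probability, so no constant number of queries predicts an erased bit with constant advantage.

Theorem 4 also applies to quantum correction. The expected output of a $t$-query quantum algorithm is a polynomial of degree at most $2t$ [3]. Suppose each bit of a binary code can be corrected from $\rho N$ errors with $t$ adaptive quantum queries and *any* success probability above $1/2$. Then (3) holds with $n=2t+1$, and $\log|\mathcal C|=O_{t,\rho}(N^{1-1/(2t-1)}\log N)$.

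## 7 Positioning Against Gaikwad (2026)

The analysis in [7] gives sufficient conditions for retrieval of a given pattern set. We optimize over the set. The table compares the conclusions for small fixed $\rho$.

| Property | Gaikwad (2026) | This work |
|---|---|---|
| Loading under bounded interference | Stated as $N^{n-1}/(\log N)^n$ | $\Theta(N^{n-2})$ for the best pattern sets |
| Hebbian capacity | $\Theta(N^{n-1})$, upper bound argued for random patterns | $\exp(\Omega(\rho^{-1}\log^{n-2}N))$ for designed patterns |
| One-sweep limit for all patterns and weights | Not considered | $\exp(O(N^{1-1/(n-2)}\log N))$ |

The first row is a correction. The verification for random patterns in [7, Appendix A.9] cannot hold uniformly over the basin at the stated loading (Remark 9). The implication from bounded interference to one-sweep retrieval is unaffected.

## 8 Conclusion

Bounded interference captures only a small part of what a DAM can retrieve in one sweep. With designed patterns, capacity changes from polynomial to superpolynomial between orders three and four. No fixed order reaches exponential capacity in one sweep.

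The results have three limitations. First, for $n\ge4$ there is a wide gap between Theorems 3 and 4. By Proposition 8, proving Theorem 3 optimal among all networks would also settle the dimension of binary linear locally correctable codes with any constant number of queries. Second, the cubic exponent is located only between $\rho^{-1}$ and $\rho^{-6}$. Third, the radius $\rho_n$ is small, and we have not optimized it. The capacity with a fixed number of sweeps greater than one is a natural next question.

## Appendix A: Proofs of Main Results

### A.1 Notation and Standard Tools

The letter $K$ denotes constants depending only on $n$, and in A.7 also on $\gamma$.

A multilinear $f$ satisfies $|f|\le\|f\|$ on $[-1,1]^N$, and $f(x+v)=\sum_A\partial_Af(x)v^A$. For a vertex $x$ and $w\in[0,1]^N$, the value $f(w\circ x)$ is an average of $f$ over vertices that agree with $x$ wherever $w_j=1$.

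We use four standard results.

**Markov's inequality.** A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2d^2$ there.

**Bonami's inequality [19].** A real polynomial $G$ of degree at most $d$ in independent uniform signs has $\mathbb EG^4\le9^d(\mathbb EG^2)^2$. For $G$ with values in a Euclidean space, Cauchy–Schwarz on pairs of coordinates gives $\mathbb E|G|^4\le9^d(\mathbb E|G|^2)^2$. Hölder's inequality then gives

$$(\mathbb E|G|^2)^{1/2}\le3^d\,\mathbb E|G|. \tag{4}$$

**Grothendieck's inequality [20].** Suppose a real matrix satisfies $\sum_j|\sum_l\Gamma_{jl}x_l|\le1$ for all sign vectors $x$. Then $\sum_j|\sum_l\Gamma_{jl}v_l|\le2$ for all vectors $v_l$ in the unit ball of a real Hilbert space.

**Holevo's bound [18].** The entropy $\mathcal S(\sigma)$ of a density matrix is the Shannon entropy of its eigenvalues, and is at most that of its diagonal. If $Y$ is the outcome of measuring a state $\sigma_U$ with random label $U$, then $I(U;Y)\le\mathcal S(\mathbb E\sigma_U)-\mathbb E\,\mathcal S(\sigma_U)$.

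### A.2 Proof of Theorem 3 (Hebbian Storage of Designed Patterns)

A *check* of a linear code is a nonempty set $S$ with $\xi^S=1$ for every codeword.

**Step 1: A sufficient condition.** Suppose a linear code has these properties:

- There is no check of size less than $n$.
- Every neuron lies in at least $D$ checks of size $n$.
- Every pair of neurons lies in at most $R$ checks of size $n$.

Store all $p$ codewords. For nonempty $S$, the sum $\sum_\xi\xi^S$ equals $p$ if $S$ is a check and $0$ otherwise. Expanding (1) gives

$$-E(x)=\text{const}+\frac{p\,n!}{N^{n-1}}\sum_{S\text{ a check},\ |S|=n}x^S.$$

Thus $\xi_i\phi_i(x)$ is a positive multiple of $\sum_{S\ni i}(\xi\circ x)^{S\setminus\{i\}}$, summed over these checks. Each error affects at most $R$ terms. So (3) holds whenever $\rho N<D/(2R)$.

**Step 2: The patterns.** Let $Q$ be the least power of two with $Q\ge n$, and let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. Let $m$ be least with $M:=Q^m\ge N$.

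Choose independent multipliers $\lambda_v$ for $v\in\mathbb F_Q^m$. Each is zero with probability $1-N/M$, and otherwise uniform on $\mathbb F_Q\setminus\{0\}$. Every nonzero value has probability at least $Q^{-2}$.

The neurons are the points of $V=\{v:\lambda_v\ne0\}$. For each $m$-variate polynomial $P$ over $\mathbb F_Q$ of total degree at most $n-2$, define

$$\xi^P_v=(-1)^{\operatorname{Tr}(\lambda_vP(v))},\qquad v\in V.$$

These patterns form a linear code. The map $P\mapsto\sum_{v\in S}\lambda_vP(v)$ is $\mathbb F_Q$-linear, so it is either zero or surjective. Hence a nonempty $S\subseteq V$ is a check exactly when this map is zero.

**Step 3: Short checks.** If $|S|\le n-1$, a product of $|S|-1$ affine functions vanishes at all but exactly one point of $S$. So $S$ is not a check.

Suppose $|S|=n$ and $S$ contains non-collinear points $u,v,w$. One affine function vanishes at $u$ and $w$ but not at $v$. A further $n-3$ affine functions, nonzero at $v$, vanish at the remaining points. Their product shows that $S$ is not a check.

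Every check of size $n$ therefore lies on a line. Since two points determine the line, we may take $R=\binom{Q-2}{n-2}$.

**Step 4: Many checks through each neuron.** Condition on a nonzero value of $\lambda_v$. On each line through $v$, fix distinct points $v_l=v+t_lu$ for $1\le l\le n$, with $t_1=0$. Put $\theta_l=\prod_{l'\ne l}(t_l-t_{l'})^{-1}$.

Lagrange interpolation gives $\sum_l\theta_lP(v_l)=0$ whenever $\deg P\le n-2$. These points thus form a check if $\lambda_{v_l}=\lambda_v\theta_l/\theta_1$ for all $l\ge2$. This event has probability at least $Q^{-2(n-1)}$, independently over the $(M-1)/(Q-1)\ge N/Q$ lines through $v$.

Put $\alpha=Q^{-2n}$. By Chernoff's bound and a union bound over $v$, every neuron lies in at least $\alpha N$ checks of size $n$, except with probability $e^{-\Omega(N)}$.

**Step 5: Counting patterns.** By the Schwartz–Zippel lemma, a nonzero $P$ is nonzero at $2M/Q$ points or more. At each of them, $\operatorname{Tr}(\lambda_vP(v))=1$ with probability at least $Q^{-2}$. So $\xi^P=\mathbf 1$ with probability $e^{-\Omega(N)}$. There are $\exp(O(\log^{n-2}N))$ polynomials, so the homomorphism $P\mapsto\xi^P$ is injective except with probability $e^{-\Omega(N)}$.

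The binomial variable $|V|$ has mode $N$, so $\Pr(|V|=N)\ge1/(M+1)$. For all large $N$, some choice of multipliers therefore has $|V|=N$, $D\ge\alpha N$ and

$$\log p=\binom{m+n-2}{n-2}\log Q=\Omega\big((\log N)^{n-2}\big).$$

**Step 6: Dependence on $\rho$.** Set $\rho_n=\alpha/(8R)$ and $L=\lfloor\rho_n/\rho\rfloor\ge\rho_n/(2\rho)$. Split the neurons into $L$ blocks of size at least $N/(2L)$. Place the code above on each block, and store all concatenations.

A check of the product code meets each block in a check or in the empty set. So there are no checks of size below $n$, and those of size $n$ lie in single blocks. Step 1 applies with $D=\alpha N/(2L)$, and $D/(2R)\ge2\rho N$. Finally, $\log p=\Omega\big(L\log^{n-2}(N/(2L))\big)$, which is the required bound for large $N$. ∎

### A.3 Proof of Lemma 5 (Robustness Gives a Margin)

**Step 1: From sweeps to signs.** The field $\phi_i$ is not identically zero, since otherwise an error at $i$ would persist. Put $f=\phi_i/\|\phi_i\|$, and fix $\xi\in\mathcal C$ and $x\in B(\xi,\rho N)$.

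Generate the sweep order from independent uniform times in $[0,1]$. Obtain $y$ from $x$ by replacing $x_j$ with $\xi_j$ for every $j$ that precedes $i$. Each neuron is updated only once, so in a successful sweep every update writes the target bit. In that case neuron $i$ sees $y$, and $\xi_if(y)\ge0$. Hence the negative part of $\xi_if(y)$ has expectation at most $\varepsilon$.

Let $G(t)$ be the expectation of $\xi_if(y)$ given that $i$ has time $t$. It is a polynomial of degree at most $d$, bounded by $1$ on $[0,1]$, with $G(0)=\xi_if(x)$. By Jensen's inequality, $\int_0^1\max(-G,0)\le\varepsilon$.

If $G(0)=-b<0$, Markov's inequality shows that this integral is at least $b^2/(4d^2)$. Thus $b\le2d\sqrt\varepsilon\le\kappa$, and

$$\xi_if\ge-\kappa\quad\text{on }B(\xi,\rho N). \tag{5}$$

**Step 2: Interpolation.** This step holds for any $f$ of degree at most $d$ with $\|f\|=1$. Fix a vertex $z$ with $|f(z)|=1$. Let $T_sf(x)$ be the expected value of $f$ after a uniformly random set of $s$ coordinates of $x$ is overwritten by those of $z$.

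A given $k$-set is entirely overwritten with probability $\binom sk/\binom Nk$. So, as in Minsky–Papert symmetrization [16], $T_sf(x)$ is a polynomial of degree at most $d$ in $s\in\{0,\dots,N\}$. Its value at $s=N$ is $f(z)$.

Let $\Delta=\lfloor\rho N/(2d)\rfloor\ge\rho N/(4d)$, and interpolate at $s=0,\Delta,\dots,d\Delta$. Each Lagrange basis polynomial has absolute value at most $(N/\Delta)^d\le(4d/\rho)^d$ at $N$. Hence, for every vertex $x$,

$$\frac1{d+1}\sum_{l=0}^d|T_{l\Delta}f(x)|\ge3\kappa. \tag{6}$$

**Step 3: The decoder.** Put $g_i=\frac1{d+1}\sum_{l=0}^dT_{l\Delta}f$. It has degree at most $d$ and norm at most $1$, and it does not depend on $\xi$.

For $x\in B(\xi,\rho N/2)$, each term averages $f$ over points of $B(\xi,\rho N)$. By (5), $\xi_iT_{l\Delta}f(x)\ge-\kappa$, and so

$$\xi_iT_{l\Delta}f(x)\ge|T_{l\Delta}f(x)|-2\kappa.$$

Averaging over $l$ and using (6) gives $\xi_ig_i(x)\ge\kappa$. ∎

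### A.4 Proof of Lemma 6 (Half-Degree Poincaré Inequality)

**Step 1: The distribution.** Associate to each vertex $x$ the unit vector

$$\psi_x=\bigotimes_{j=1}^N\big(\sqrt{1-q},\ \sqrt q\,x_j\big)\in(\mathbb R^2)^{\otimes N}.$$

For a distribution $\pi$ on $\mathcal C$, let $\mathcal S(\pi)$ be the entropy of $\sum_x\pi(x)\psi_x\psi_x^{\mathsf T}$. The diagonal of this matrix is the product Bernoulli$(q)$ distribution, so $0\le\mathcal S(\pi)\le Nh(q)$.

Choose $\pi$ to maximize the continuous function $H(\pi)-2\mathcal S(\pi)$, and let $X\sim\pi$. Comparison with the uniform distribution gives $H(X)\ge\log|\mathcal C|-2Nh(q)$.

**Step 2: No measurement predicts $P(X)$ well.** We claim that every real symmetric matrix $O$ satisfies

$$\operatorname{Var}P(X)\le2\,\mathbb E\,\big|O\psi_X-P(X)\psi_X\big|^2. \tag{7}$$

Let $(e_y)$ be an orthonormal eigenbasis of $O$, with eigenvalues $o_y$. Define $Y$ by $\Pr(Y=y\mid X)=\langle e_y,\psi_X\rangle^2$.

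Put $\bar P=P-\mathbb EP(X)$. For small $t$, let $U$ be a sign with $\Pr(U=\pm1\mid X,Y)=(1\pm t\bar P(X))/2$. Then $U$ is uniform, and given $U=\pm1$ the law of $X$ is $\pi_\pm=(1\pm t\bar P)\pi$. The maximality of $\pi$ and Holevo's bound give

$$I(U;X)=H(\pi)-\tfrac12\sum_\pm H(\pi_\pm)\ \ge\ 2\Big(\mathcal S(\pi)-\tfrac12\sum_\pm\mathcal S(\pi_\pm)\Big)\ \ge\ 2I(U;Y).$$

Now $\log2-h(\frac{1+s}2)=s^2/2+O(s^4)$. Letting $t\to0$ therefore yields $\operatorname{Var}P(X)\ge2\operatorname{Var}\mathbb E[P(X)\mid Y]$. By the law of total variance,

$$\operatorname{Var}P(X)\le2\,\mathbb E\operatorname{Var}(P(X)\mid Y)\le2\,\mathbb E\big[(o_Y-P(X))^2\big].$$

The last expression equals the right side of (7).

**Step 3: A symmetric Taylor formula.** For any real polynomial $P$ of degree at most $2a$, let $P_k(x;v)$ be the part of $P(x+v)$ of degree $k$ in $v$. Define

$$W(x,y)=\sum_{k=0}^ac_k\,P_k(x;y-x),\qquad c_k=\binom ak\Big/\binom{2a}k\le1.$$

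This is the classical polar form of $P$ at $a$ copies of $x$ and $a$ copies of $y$, and it is symmetric in $x$ and $y$. To verify the symmetry, note that $W$ is linear in $P$ and that the powers $\ell^{2a}$ of affine functions span the polynomials of degree at most $2a$. For $P=\ell^{2a}$,

$$W(x,y)=\sum_{k=0}^a\binom ak\ell(x)^{2a-k}\big(\ell(y)-\ell(x)\big)^k=\ell(x)^a\ell(y)^a.$$

For multilinear $P$ we have $W(x,y)=\sum_{|A|\le a}c_{|A|}\,\partial_AP(x)\,(y-x)^A$.

**Step 4: The matrix.** The $2^N$ vectors $\psi_x$ form a basis. Hence

$$\langle\psi_y,O\psi_x\rangle=\langle\psi_y,\psi_x\rangle\,W(x,y)$$

defines a matrix $O$, which is symmetric by Step 3.

Let $\psi_{x,A}$ be $\psi_x$ with each factor $j\in A$ replaced by $(-\sqrt q\,x_j,\sqrt{1-q})$. For fixed $x$, these vectors are orthonormal. Against the $j$th factor of $\psi_y$, the new factor has inner product $\sqrt{q(1-q)}\,(y_j-x_j)$. The old factor has inner product $1-2q$ when $y_j\ne x_j$. Therefore

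$$\langle\psi_y,\psi_x\rangle(y-x)^A=\zeta^{|A|}\langle\psi_y,\psi_{x,A}\rangle,\qquad \zeta=\frac{1-2q}{\sqrt{q(1-q)}}\le q^{-1/2}.$$

It follows that

$$O\psi_x=\sum_{|A|\le a}c_{|A|}\,\zeta^{|A|}\,\partial_AP(x)\,\psi_{x,A}.$$

The term $A=\emptyset$ is $P(x)\psi_x$. Orthonormality and (7) complete the proof. ∎

### A.5 Proof of Lemma 7 (Summable Influences)

The argument is a mixed-norm estimate of Littlewood type. Assume $\|f\|=1$. For $1\le k\le d$, put

$$G_j^k(x,z)=\sum_{A\ni j,\ |A|=k}\partial_Af(x)\,z^{A\setminus\{j\}}.$$

**Step 1: A pointwise bound.** Let $x,u,z\in[-1,1]^N$. The polynomial $(r,s,t)\mapsto f(rx+su+tz)$ has degree at most $d$ and is bounded by $1$ on $[-1/3,1/3]^3$. By equivalence of norms on trivariate polynomials of this degree, its coefficients are bounded by $K$.

At $r=1$, the coefficient of $st^{k-1}$ is $\sum_ju_jG_j^k(x,z)$. Optimizing over $u$ gives

$$\sum_j|G_j^k(x,z)|\le K. \tag{8}$$

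**Step 2: Mean derivatives.** By (8), $\sum_j|\mathbb E_ZG_j^k(Z,z)|\le K$. Average over a uniform vertex $z$ and apply (4). The monomials $z^{A\setminus\{j\}}$ are orthonormal, so

$$\sum_j\Big(\sum_{A\ni j,\ |A|=k}\big(\mathbb E\,\partial_Af(Z)\big)^2\Big)^{1/2}\le K.$$

**Step 3: Derivatives of order $d-1$.** For fixed $z$, the function $G_j^{d-1}(x,z)$ is affine in $x$. Write it as $\sum_{l=0}^N\Gamma_{jl}x_l$ with $x_0=1$. A global sign change shows that the bound (8) on $\sum_j|\sum_l\Gamma_{jl}x_l|$ also holds when $x_0=-1$.

Apply Grothendieck's inequality to the vectors $1,Z_1,\dots,Z_N$, which lie in the unit ball of $L^2$. This gives

$$\sum_j\big(\mathbb E_Z[G_j^{d-1}(Z,z)^2]\big)^{1/2}\le K.$$

Average over $z$, and apply (4) to the $L^2$-valued polynomials $z\mapsto G_j^{d-1}(Z,z)$. We obtain

$$\sum_j\Big(\sum_{A\ni j,\ |A|=d-1}\mathbb E\big[(\partial_Af(Z))^2\big]\Big)^{1/2}\le K.$$

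The lemma follows by adding this to the bounds of Step 2, since the square root is subadditive. ∎

### A.6 Proof of Theorem 4 (Universal Capacity Bound)

Choose $\varepsilon_n$ so that $\varepsilon_n\rho^{2d}=(\kappa/(2d))^2$, with $\kappa$ as in Lemma 5. For a constant $K_*\ge4d$ to be fixed at the end, put

$$q=\Big(\frac{K_*}{\rho^{2d+2}N}\Big)^{1/(d-1)}.$$

The theorem asserts that $\log p\le KqN\log N$. If $q\ge1/2$, this follows from $p\le2^N$.

Assume $q<1/2$. Then $\rho N\ge4d$ and $q\ge1/N$, so $2q\log2\le h(q)\le q\log(eN)$. It suffices to derive a contradiction from

$$\log p>8Nh(q).$$

Note that this inequality implies $\log p>16\log2$.

**Step 1: An uncertain neuron.** Take $X$ from Lemma 6, so that $H(X)\ge\frac34\log p$. If $\pi_{\max}$ is its largest atom, then $H(X)\le\log2+(1-\pi_{\max})\log p$. Hence $\pi_{\max}\le1/2$, and an independent copy $X'$ differs from $X$ with probability at least $1/2$.

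Distinct patterns are more than $\rho N$ apart. Otherwise a sweep started at one of them would end at each with probability above $1/2$. Therefore

$$\sum_i\operatorname{Var}X_i=2\,\mathbb E\operatorname{dist}(X,X')\ge\rho N.$$

Fix $i$ with $\operatorname{Var}X_i\ge\rho$, and let $g=g_i$ be given by Lemma 5.

**Step 2: Damping influential coordinates.** Damping one coordinate changes the influence of the others, so we choose all damping factors together. Put $\tau=2K_0/(\rho N)$ and $b_j(w)=b_j(g,w\circ X)$. By Brouwer's theorem, the continuous map

$$w\mapsto\Big(\frac{\tau}{\max(\tau,b_j(w))}\Big)_{j\in[N]}$$

has a fixed point $w\in[0,1]^N$. At this point $w_jb_j(w)\le\tau$ for all $j$, and $w_j<1$ only if $b_j(w)>\tau$. By Lemma 7, at most $\rho N/2$ coordinates have $w_j<1$.

Put $P(x)=g(w\circ x)$. For $\xi\in\mathcal C$, the value $P(\xi)$ is an average of $g$ over points of $B(\xi,\rho N/2)$, so $\xi_iP(\xi)\ge\kappa$. Thus $|P(X)-P(X')|\ge\kappa|X_i-X_i'|$, and

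$$\operatorname{Var}P(X)\ge\kappa^2\rho. \tag{9}$$

Since $\partial_AP(x)=w^A(\partial_Ag)(w\circ x)$, we also have $b_j(P,X)\le w_jb_j(w)$. Hence

$$\sum_jb_j(P,X)^2\le\tau\sum_jb_j(w)\le\tau K_0=:\eta. \tag{10}$$

**Step 3: Descent through the derivatives.** Define

$$V_k=\sum_{|A|=k}\mathbb E\big[(\partial_AP(X))^2\big],\qquad M_k=\sum_{|A|=k}\big(\mathbb E\,\partial_AP(X)\big)^2.$$

By (10), $V_{d-1}\le\eta$, and $M_k\le\eta$ for all $k\ge1$.

If $|A|=k\le d-2$, then $\partial_AP$ has degree at most $d-k\le2(d-k-1)$. Apply Lemma 6 to it with $a=d-k-1$, and sum over $A$:

$$V_k-M_k\le2\sum_{l=k+1}^{d-1}\binom lk\,q^{k-l}\,V_l\qquad(0\le k\le d-2).$$

Downward induction gives $V_k\le K\eta\,q^{k-d+1}$ for $1\le k\le d-1$. The case $k=0$ then gives

$$\operatorname{Var}P(X)=V_0-M_0\le\frac{K}{\rho Nq^{d-1}}=\frac{K\rho^{2d+1}}{K_*},$$

where $K$ does not depend on $K_*$. The right side of (9) is $\rho^{2d+1}$ times a positive constant depending only on $d$. Taking $K_*$ large gives the contradiction. ∎

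### A.7 Proof of Theorem 2 (Capacity under Bounded Interference)

Put $\rho=(1-\gamma)/2$, so that $m^\nu(x)\ge\gamma$ means $x\in B(\xi^\nu,\rho N)$.

**Upper bound.** Since $p\le2^N$, we may assume that $N$ is large. Fix $i$, and write the field (2) as $f=\sum_A\hat f(A)x^A$. Assumption 1 gives $|f|\le2$ on $B(\xi^\nu,\rho N)$. On $B(\xi^\nu,\rho N/2)$ it gives

$$\xi_i^\nu f\ge(1-\rho-2/N)^d-\gamma^d\ge\delta$$

for some $\delta=\delta(n,\gamma)>0$. Applying (6) to $f/\|f\|$ at $x=\xi^\nu$ shows that $\|f\|\le2/(3\kappa)$.

Apply Lemma 7 with $Z=0$. The numbers $r_j=(\sum_{A\ni j}\hat f(A)^2)^{1/2}$ then have sum at most some $K_1=K_1(n,\gamma)$. Let $J=\{j:r_j>2K_1/(\rho N)\}$. Then $|J|\le\rho N/2$, and

$$\sum_{A\ne\emptyset,\ A\cap J=\emptyset}\hat f(A)^2\le\sum_{j\notin J}r_j^2\le K/N. \tag{11}$$

Expand $\omega(\frac1N\sum_{j\ne i}y_j)=\sum_A\beta_Ay^A$ on the cube. The identity

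$$nN^d\,\omega(s/N)=\sum_l\binom n{2l+1}s^{d-2l}$$

shows that each $nN^d\beta_A$ is a nonnegative integer. If $d$ is odd, then $\beta_\emptyset=0$. If $d$ is even, Jensen's inequality gives $\beta_\emptyset\ge((N-1)/N^2)^{d/2}$.

By (2), $\hat f(A)=\beta_At_A$, where $t_A=\sum_\mu\xi_i^\mu(\xi^\mu)^A$. Let $\tilde\xi^\nu$ be $\xi^\nu$ with the coordinates in $J$ set to zero. The value $f(\tilde\xi^\nu)$ is an average over points of $B(\xi^\nu,\rho N/2)$, so

$$\delta p\le\sum_\nu\xi_i^\nu f(\tilde\xi^\nu)=\sum_{A\cap J=\emptyset}\hat f(A)\,t_A=\sum_{A\cap J=\emptyset,\ \beta_A\ne0}\frac{\hat f(A)^2}{\beta_A}\le KN^{d-1}+KN^{d/2}. \tag{12}$$

The last step uses (11) for $A\ne\emptyset$, and $|\hat f(\emptyset)|\le\|f\|$ for $A=\emptyset$. Since $d\ge2$, we get $p\le KN^{d-1}=KN^{n-2}$.

For the version of the assumption with $m^\mu(x)^d$, take $f=\sum_\mu\xi_i^\mu(m^\mu)^d$ and expand $(\frac1N\sum_jy_j)^d$ instead. The same coefficient bounds hold, and the proof is unchanged.

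**Lower bound.** Draw the patterns independently and uniformly. They are distinct except with probability $p^22^{-N}$. Fix $\nu$ and $i$, condition on $\xi^\nu$, and fix $x\in B(\xi^\nu,\rho N)$.

The variables $Y_\mu=\xi_i^\mu\,\omega(u_i^\mu(x))$, for $\mu\ne\nu$, are independent and symmetric. Write $u=u_i^\mu(x)$ and $v=|u|+1/N\le1$. Then $|Y_\mu|\le v^d\le v^2$ and $Nv^2/8\le Nu^2/4+1$.

Hoeffding's inequality gives $\Pr(|u|>t)\le2e^{-Nt^2/2}$. Together with $\cosh s\le1+s^2e^{|s|}$, this yields

$$\mathbb E\,e^{NY_\mu/8}\le1+N^2\,\mathbb E\big[v^{2d}e^{Nv^2/8}\big]\le1+K_2N^{2-d},$$

with $K_2$ depending only on $n$. For $p\le N^{d-1}/(32K_2)$, it follows that

$$\Pr\Big(\Big|\sum_{\mu\ne\nu}Y_\mu\Big|>\frac12\Big)\le2\exp\big(-N/16+K_2\,pN^{2-d}\big)\le2e^{-N/32}.$$

There are at most $pNe^{Nh(\rho)}$ triples $(\nu,i,x)$. A union bound proves the claim whenever $h(\rho)<1/32$ and $\gamma^d>1/2$. ∎

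**Remark 9 (Exceptional targets).** The upper bound persists if Assumption 1 fails for $o(p)$ targets, because each of them contributes at least $-\|f\|$ to the sum over $\nu$ in (12). If random patterns satisfied the condition for one fixed target with probability $1-o(1)$, then by symmetry all but $o(p)$ targets would satisfy it with high probability. So even the single-target condition cannot hold with probability $1-o(1)$ at loading $p=\Theta(N^{n-1}/(\log N)^n)$.
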